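# Coherent-State Tomography of Typical Projective Detectors: A Sharp Threshold at $e^{d/n}$ Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential cost of calibrating a typical projective detector with laser light. The detector acts on the first $d$ Fock levels of one mode, has $n$ outcomes of equal rank, is drawn from the Haar measure, and gives no signal on higher levels. For $\ln d\le n\le d^{1/5}$ and any fixed $A\ge10$, the number of pulses needed for squared error $d^{-A}$ is $\exp[(1+o(1))d/n]$. Above this threshold, nonadaptive probes and a constrained least squares fit give exponentially small error. Below it, no adaptive protocol reaches error $d^{-10}$. Estimating a single element to that accuracy from its own counts takes at least $\exp[(2-o(1))d/n]$ pulses, so using all outcomes jointly at least halves the exponent. The estimator is not claimed to be computationally efficient.

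## I. Introduction

Detector tomography estimates a positive operator valued measure (POVM) from its response to known states. In optics these states are almost always coherent states. The resulting inversion is badly conditioned, and experiments stabilize it with physical constraints and regularization [2], [3]. A basic question is how many pulses are needed when the constraints are used in full.

Wang *et al.* [1] analyzed a two-stage estimator for $n$ outcomes in dimension $d$, and bounded its mean squared error from $N$ ideal probes by $O(d^5n^2/N)$. They proposed drawing coherent probes uniformly from a square, and asked how the error actually depends on $n$ and $d$. Probe design was developed further in [4]. For unrestricted probe states, tight polynomial bounds for nonadaptive protocols are given in [5]. For coherent probes, [6] bounds the propagation of errors to nonclassical inputs, with a loss that is superexponential in the energy. A single rank-one element is the subject of Gabor phase retrieval [7], [8]. None of these works determines the number of pulses that a typical detector requires.

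We determine its exponent for Haar-random projective detectors with $n$ outcomes of equal rank, when $\ln d\le n\le d^{1/5}$. At squared error $d^{-A}$ with fixed $A\ge10$,
$$\ln N^*=(1+o(1))\,\frac dn .$$
Thus more outcomes make the problem exponentially easier. A protocol that records only whether one given outcome occurred needs $\ln N\ge(2-o(1))d/n$ to estimate even that one element. In the linear analysis of [1], completeness of the POVM improves the error bound by a factor $(n-1)/n$. Here, together with the rank constraint, it reduces the number of pulses to its square root or less, up to a factor $e^{o(d/n)}$.

The reason for the threshold is a parameter count. With $N$ pulses one sees about $d\ln N$ real coordinates of each element, while the detector has about $d^2$ parameters. The main work is to show that meeting this count gives global and stable recovery. We treat this as a matrix completion problem. An algebraic degeneration reduces the candidates to a short list. Modes withheld from that step show that every surviving candidate has an error of very low rank. An isoperimetric inequality then reduces this rank to zero.

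Several ingredients have precedents. Passing from intensities to entries near the diagonal, and aligning local pieces, are familiar in phase retrieval [8]. The link between completion and rigidity is from [9]. The withheld modes give a quantitative form of an idea of Tanigawa [10]. Lemma 4 is a metric version of the subspace designs of [11], and Lemma 5 uses the chain rule argument behind Shearer's inequality. The covering argument follows [12], and the lower bound uses integration by parts as in the van Trees inequality [13].

Section II states the problem. Section III constructs the estimator and Section IV bounds its error. Section V proves the lower bounds, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ is the operator norm. On $\mathbb C$ we use the measure $d\mu=d^2z/\pi$. Positive constants $c,C$ may change from line to line and depend only on a fixed parameter $\gamma$. All statements are for large $d$, and *with high probability* means with probability $1-o(1)$.

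## II. Preliminaries and Problem Formulation

### A. Coherent states

Let $\mathcal H_d$ be the span of $|0\rangle,\dots,|d-1\rangle$. Operators on $\mathcal H_d$ are extended by zero. Coherent states satisfy $\int|z\rangle\langle z|\,d\mu=I$ and $|\langle z|w\rangle|^2=e^{-|z-w|^2}$. Let $|z\rangle_d$ be the projection of $|z\rangle$ on $\mathcal H_d$. The Chernoff bound for the Poisson law gives
$$\big\||z\rangle-|z\rangle_d\big\|^2\le e^{-(\sqrt d-|z|)^2}\ \ (|z|\le\sqrt d),\qquad \big\||z\rangle_d\big\|^2\le e^{-(|z|-\sqrt d)^2}\ \ (|z|\ge\sqrt d).\tag{1}$$

For Hermitian $\Delta$ on $\mathcal H_d$, put $Q_\Delta(\alpha)=\langle\alpha|\Delta|\alpha\rangle$ and $\chi(\xi)=\mathrm{Tr}[\Delta D(\xi)]$, where $D$ is the displacement operator. Then [14]
$$\Delta=\int\chi(\xi)D(-\xi)\,d\mu,\qquad \|\Delta\|^2=\int|\chi|^2d\mu,\qquad \int Q_\Delta^2\,d\mu=\int|\chi|^2e^{-|\xi|^2}d\mu.\tag{2}$$
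The Wigner function $W$ of $\Delta$ satisfies
$$Q_\Delta(\alpha)=\int W(z)\,2e^{-2|z-\alpha|^2}d\mu(z),\qquad |W|\le2\,\mathrm{Tr}|\Delta|.\tag{3}$$

### B. Problem formulation

Let $d=nr$, and let $X=[X_1,\dots,X_n]$ be a Haar-random unitary with column blocks of width $r$. The detector is
$$P_i=X_iX_i^\dagger=XS_iX^\dagger,$$
where $S_i$ projects on the $i$th block of coordinates. A pulse $|\alpha\rangle$ gives outcome $i$ with probability $Q_{P_i}(\alpha)$. With the remaining probability it gives no signal, which is the saturation convention of [1].

**Problem 1.** A protocol sends $N$ coherent pulses and outputs $\{\hat P_i\}$. The amplitudes may be unbounded, random and adaptive. Find the least $N=N^*(\epsilon)$ for which some protocol achieves $\sum_i\|\hat P_i-P_i\|^2\le\epsilon$ with probability at least $2/3$, over the detector and the data.

### C. Standard tools

**(T1)** A fixed submatrix of a Haar unitary of size at most $d$ has least singular value at least $d^{-5}$, except with probability $O(d^{-3})$. Indeed, a square corner of size $k$ is $G_1(G^\dagger G)^{-1/2}$, where $G$ is standard complex Gaussian with top square block $G_1$. Apply $\Pr[\sigma_{\min}(G_1)^2\le x]\le kx$ [15] and Markov's inequality for $\|G\|^2$. Also, the projection of a uniform unit vector of $\mathbb C^h$ on $k<h$ dimensions has density at most $(h/\pi)^k$.

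**(T2)** For matrices $Z,Z'$ of equal size, some unitary $V$ satisfies $\|Z'V-Z\|^2\le\mathrm{Tr}|Z'Z'^\dagger-ZZ^\dagger|$. This follows from the Powers–Størmer inequality [16] and the polar decomposition.

**(T3)** A subset of $\mathbb R^k$ defined by equations of degree at most two has at most $3^k$ connected components [17].

**(T4)** Let $F_1,\dots,F_M$ be i.i.d. random quadratic forms on $\mathbb R^k$ with $0\le F_j\le B\,\mathbb EF_1$. Their average is at least $\frac12\mathbb EF_1$, except with probability $ke^{-M/(8B)}$ [18].

**(T5)** If $f$ is holomorphic with $|f|\le e^\Lambda$ on $|t|\le2e$, and $|f(0)|=1$, then $\{t\in[0,1]:|f(t)|<e^{-\lambda\Lambda}\}$ has length at most $Ce^{-c\lambda}$. This is Cartan's estimate [19].

## III. Estimation Algorithm

This section and the next use the following assumption.

**Assumption 1.** $d\to\infty$, $n$ divides $d$, and $\ln d\le n\le d^{1/5}$. In particular, $r\ge n^4$.

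### A. Localized modes

Fix $\gamma>0$. Let $\mathcal D_\rho=\{a\in\mathbb Z^2:|a|\le\rho\}$. For an integer $L\ge10$, put $\mathcal B=\mathcal D_L$ and
$$K=|\mathcal B\cap(\mathcal B+(1,0))|-3,\qquad \theta=\frac1{10K},\qquad \ell^2=\frac{\pi(1+\theta)r}K,\qquad R=(L+2)\ell .$$
Since $K\sim\pi L^2$, we can fix $L$ so that
$$R^2\le(1+\gamma/2)\,r.\tag{4}$$

The *cell* $a\in\mathbb Z^2$ is the square of side $\ell$ centered at $\ell a$. Cells $a,a'$ are *adjacent* if $a-a'\in\mathcal B$, and are *neighbors* if $|a-a'|=1$. Points in adjacent cells are within distance $R$. Define
$$\rho_1=\sqrt d/\ell-L-2,\qquad \mathcal I=\mathcal D_{\rho_1},\qquad \mathcal C=\mathcal I+\mathcal B,\qquad \mathcal D_*=\mathcal D_{\rho_1-10n^{1/3}},\qquad m=|\mathcal C| .$$
Each of these three sets has $(1+o(1))Kn/(1+\theta)$ cells. Hence
$$Kn-n/9\le|\mathcal D_*|\le|\mathcal I|\le m\le Kn.\tag{5}$$
Finally, put $\nu=\lfloor r/(Kn)\rfloor$, $s=\nu n$ and $s'=\lfloor\theta r/(4K)\rfloor$. Then $s=(1-o(1))r/K$.

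Shrink each cell of $\mathcal C$ concentrically to $\mu$-measure $(1+\theta/2)r/K$, and let $A$ be the integral of $|z\rangle\langle z|$ over the smaller square. Then $0\le A\le I$, and
$$\mathrm{Tr}(A-A^2)=\int_{\rm inside}\int_{\rm outside}e^{-|z-w|^2}d\mu\,d\mu=O(\ell).$$
So at least $\mathrm{Tr}A-O(\ell)\ge s+s'$ eigenvalues are at least $1/2$. Choose $s+s'$ orthonormal eigenvectors for such eigenvalues. Each has the form $\int\varphi(z)|z\rangle d\mu$ over the smaller square, with $\int|\varphi|d\mu\le d$.

Vectors from different cells have overlap at most $e^{-cr}$. By (1), each is within $e^{-cr}$ of $\mathcal H_d$. We can therefore move them by at most $e^{-cr}$ to obtain orthonormal vectors $e_v\in\mathcal H_d$. In each cell, call $s$ of them *core modes* and the other $s'$ *test modes*. Complete them to a basis of $\mathcal H_d$. At least $2r$ further vectors are added, since $m(s+s')\le(1-c)d$.

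From now on the rows $x_v$ of $X$ refer to this basis. For a set $\mathcal S$ of cells, $X_{\mathcal S}$ consists of the core rows in $\mathcal S$, and $X_{\mathcal S,i}$ is its $i$th column block.

### B. Rank of the linearized problem

We first solve a small problem in which rows and columns vary independently. Let $r_0=Kn$ and $d_0=nr_0$. In the next lemma, $S_i$ denotes the block projections of $\mathbb C^{d_0}=(\mathbb C^{r_0})^n$.

**Lemma 1.** Give each cell of $\mathcal C$ exactly $n$ vertices. Give each vertex $v$ a row $x_v$ and a column $y_v$ of length $d_0$. For generic rows and columns, the linear map
$$H\longmapsto\big(x_u[H,S_i]y_v\big)_{1\le i\le n,\ u,v\text{ in adjacent cells}}$$
has rank at least $\varrho_0=d_0^2-nr_0^2-(d_0-mn)^2$.

*Proof.* Consider the equations
$$\dot x_uy_v+x_u\dot y_v=0\ \ (\text{all }u,v),\qquad \dot x_uS_iy_v+x_uS_i\dot y_v=0\ \ (\text{all }i,\ \text{adjacent }u,v).\tag{6}$$
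The *trivial* solutions are $\dot x_u=x_u\Omega$, $\dot y_v=-\Omega y_v$, with $\Omega$ block diagonal. For generic columns they form a space of dimension $nr_0^2$. We show that generically there are no others.

First keep only the rows in $\mathcal I$, and all columns. The dimension of the solution space is smallest at generic points, so one choice of rows suffices. Write $\mathbb C^{r_0}=\mathbb C^{\mathcal I}\oplus F$. By (5), $\dim F\le n-1$. Choose $f_1,\dots,f_n\in F$ such that any $n-1$ of them span $F$. For the vertex $u=(a,j)$, let block $i$ of $x_u$ be $f_j$ if $i\ne j$, and the coordinate vector of $a$ if $i=j$. Keep the columns generic.

Fix $i$ and $a\in\mathcal I$. Apply the second equation in (6) to $u=(a,j)$ for all $j\ne i$. It shows that the $F$-component of $\dot y_{v,i}$ is a fixed linear function of $y_{v,i}$ as $v$ ranges over $a+\mathcal B$. For neighboring $a,a'$ these ranges share at least $r_0$ vertices, so the two linear functions agree. After subtracting a trivial solution, all $F$-components of all $\dot y_v$ vanish.

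The same equations now give $\dot x_{(a,j),i}=0$ for $i\ne j$. Subtract the trivial solution whose block $\Omega_j$ has row $a$ equal to $\dot x_{(a,j),j}$ and has zero $F$-rows. Then $\dot x=0$. The first equation in (6) removes the remaining components of $\dot y$.

Now restore a row $u$ outside $\mathcal I$. With $\dot y=0$, the row $\dot x_u$ annihilates the $n^2$ independent vectors $S_iy_v$ from its own cell. It also annihilates $(m-1)n$ further generic columns. By (5) these span $\mathbb C^{d_0}$, so $\dot x_u=0$.

Finally, if $H$ is in the kernel of the stated map, then $(x_uH,-Hy_v)$ solves (6). Hence, for some block diagonal $\Omega$, the matrix $H-\Omega$ is annihilated by all $x_u$ on the left and all $y_v$ on the right. The kernel thus has dimension at most $nr_0^2+(d_0-mn)^2$. ∎

The next lemma transfers a bound at one unitary to most unitaries.

**Lemma 2.** Let $p$ be a polynomial of degree at most $\kappa$, where $1\le\kappa\le2d^2$, in the entries of $U$ and $\bar U$. Let $U$ be Haar distributed on $U(k)$ with $k\le d$. For $\lambda\ge1$,
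$$\Pr\big[|p(U)|<e^{-\lambda\kappa}\max|p|\big]\le Cd^4e^{-c\lambda}.$$
In particular, $\mathbb E\ln|p(U)|\ge\ln\max|p|-C\kappa\ln d$.

*Proof.* By invariance and scaling, assume $|p(I)|=\max|p|=1$. Write $U=e^{\mathrm itH}$ with $\|H\|_{op}=\pi$ and $0\le t\le1$. Given $H$, with eigenvalues $h_j$, the density of $t$ is proportional to
$$t^{k^2-1}\prod_{j<l}\mathrm{sinc}^2\big(t(h_j-h_l)/2\big).$$
The product is nonincreasing in $t$, so the density is at most $k^2/t$.

The function $f(t)=p(e^{\mathrm itH})$ has exponential type at most $\pi\kappa$ and is bounded by one on $\mathbb R$. Thus $|f(t)|\le e^{\pi\kappa|\mathrm{Im}\,t|}$, and Bernstein's inequality gives $|f|\ge1/2$ on $[0,1/(2\pi\kappa)]$. On the rest of $[0,1]$ the density is at most $Cd^4$. Apply (T5). ∎

### C. Admissible detectors

Let $T(X)$ collect the real and imaginary parts of $\langle e_u|P_i|e_v\rangle$, for all $i$ and all core modes $u,v$. A coordinate of $T$ is *visible* if $u,v$ lie in adjacent cells. Set $\tau=e^{-c_1r}$, where $c_1>0$ is a small constant fixed in Section IV-A.

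**Lemma 3.** There is a finite family of closed cubes of side $\tau$, called *good*, each meeting the image of $T$, with the following properties.

1. With high probability, $T(X)$ lies in a good cube.
2. For any prescribed visible coordinates, at most $\tau^{-Cdn^2}$ good cubes contain a point matching each of them to within $\tau$.

*Proof.* We find a large Jacobian, deduce a volume bound, and compare it with a covering number.

*A large Jacobian.* Let $p(x,y)$ be a nonzero minor of order $\varrho_0$ in Lemma 1. Regard the $x_v$ as rows of one $d_0\times d_0$ matrix and the $y_v$ as columns of another. The polynomial $p$ is homogeneous of degree $2\varrho_0$ and has integer coefficients. By Cauchy's estimate, its maximum modulus over entries of modulus $1/d_0$ is at least $d_0^{-2\varrho_0}$. Such matrices are contractions. By the maximum principle, the same lower bound holds for the maximum over pairs of unitaries.

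Apply Lemma 2 in each variable and average over independent Haar unitaries. This gives $U_1,\dots,U_\nu\in U(d_0)$ with
$$\prod_{g<g'}|p(U_g,U_{g'}^\dagger)|^2\ge d^{-Cd^2}.\tag{7}$$

Split the core modes of each cell into $\nu$ groups of $n$. Group $g$ then has $mn$ core rows in total, and we add $d_0-mn$ noncore rows to it. Also assign $r_0$ columns of each outcome to each group. Let $X^0$ be block diagonal with blocks $U_g$, and with any unitary on the remaining indices.

For anti-Hermitian $H$, the derivative of $P_i$ along $X^0e^{tH}$ has $(g,g')$ block $U_g[H_{gg'},S_i]U_{g'}^\dagger$. For $g<g'$, the blocks $H_{gg'}$ are independent complex variables. Hence there is a list $\Phi$ of $\varrho=\nu(\nu-1)\varrho_0$ visible coordinates with a real Jacobian minor $J$ whose modulus at $X^0$ is the product in (7). As a function of $X$, this minor is a polynomial of degree $2\varrho$. By Lemma 2, the event
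$$\mathcal G=\{|J(X)|\ge d^{-Cd^2}\}$$
has high probability.

*A volume bound.* A regular fiber of $\Phi$ in $U(d)\subset[-1,1]^{2d^2}$ is defined by quadratic equations. Its volume is at most the sum of the volumes of its coordinate projections of the same dimension, counted with multiplicity. By (T3), this is at most $C^{d^2}$. The volume of $U(d)$ is at least $d^{-Cd^2}$. The coarea formula gives, for every $y$,
$$\Pr\big[\mathcal G,\ \|\Phi(X)-y\|_\infty\le2\tau\big]\le d^{Cd^2}\tau^\varrho.\tag{8}$$

*A covering bound.* The map $T$ is invariant under rotations of the noncore rows and under rotations within each column block. These directions are independent at generic $X$. So the image of $T$ has dimension at most
$$\varrho_T=d^2-(d-ms)^2-nr^2\le\varrho+3dd_0 .$$

Take a generically shifted grid of mesh $\tau$. Grid planes of codimension above $\varrho_T$ miss the image, and $T(X)$ almost surely lies in only one cube. If a cube meets the image, choose a face of least dimension that does so. This face contains a whole component of the intersection of the image with its grid plane.

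There are at most $(Cd^3/\tau)^j$ relevant planes of codimension $j$. Each has at most $3^{2d^2}$ such components by (T3), and each of its faces belongs to $2^j$ cubes. Hence at most $\mathcal N=d^{Cd^2}\tau^{-\varrho_T}$ cubes meet the image.

Call a cube good if $\Pr[\mathcal G,\ T(X)\in\text{cube}]\ge1/(d\mathcal N)$. Property 1 follows. By (8), the number of cubes in property 2 is at most $d^{Cd^2}\tau^{-3dd_0}$. This is at most $\tau^{-Cdn^2}$, because $d_0=Kn^2$ and $d^2\ln d\le dn^2r$. ∎

A projective detector with $n$ elements of rank $r$ is *admissible* if its value of $T$ lies in a good cube. The admissible detectors form a compact set that does not depend on the data.

### D. General procedure and computational complexity

**Step 1. Probes.** Set $q=\sqrt d+\sqrt{\ln N}$ and $M=\lceil48q^2(1+\ln N)\ln d\rceil$. As in [1], draw $\alpha_1,\dots,\alpha_M$ independently and uniformly from the square $[-q,q]^2$.

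**Step 2. Data.** Send each probe $\lfloor N/M\rfloor$ times. Let $\hat p_{ij}$ be the frequency of outcome $i$ for probe $j$.

**Step 3. Fit.** Output an admissible detector minimizing $\sum_{i,j}[\hat p_{ij}-Q_{\hat P_i}(\alpha_j)]^2$.

Step 3 is a nonconvex problem, and we have no efficient algorithm for it. Our bounds concern the number of pulses.

## IV. Error Analysis

**Theorem 1.** Under Assumption 1, fix $\gamma>0$ and let $N=\lceil e^{(1+\gamma)d/n}\rceil$. With high probability over the detector, the probes and the outcomes, the procedure above satisfies
$$\sum_i\|\hat P_i-P_i\|^2\le e^{-cd/n},$$
where $c>0$ depends only on $\gamma$.

The proof occupies this section. Write $\hat P_i=X_i'X_i'^\dagger$ with $X'$ unitary, and put $\Delta_i=\hat P_i-P_i$. We write $A\approx B$ if $\|A-B\|\le e^{-cr}$. A matrix has *numerical rank* at most $k$ if it is $\approx$ a matrix of rank at most $k$. The constant $c$ will be decreased only a bounded number of times.

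We may assume that $P$ is admissible. We also assume the conclusion of (T1) for each $X_{\mathcal S,i}$, where $\mathcal S$ is a cell, a set $a+\mathcal B$, or the intersection of two such sets with neighboring centers. We assume it too for each column block of the last $2r$ rows. These are $O(n^2)$ events.

### A. Error near the diagonal

Define
$$\|\Delta\|_*^2=\int Q_\Delta^2\,d\mu+\frac{\|\Delta\|^2}N .$$
Let $|z-w|\le R'\le\sqrt{\ln N}$, and put $t=\sqrt{\ln N}-R'$. By (2) and Cauchy–Schwarz,
$$|\langle z|\Delta|w\rangle|^2\le\|\Delta\|_*^2\int\frac{e^{-|\xi-(w-z)|^2}}{e^{-|\xi|^2}+1/N}\,d\mu(\xi)\le(1+\ln N)\,Ne^{-t^2}\|\Delta\|_*^2.\tag{9}$$
For the last step, the integrand is at most $Ne^{-t^2}$ on the disc $|\xi-(w-z)|\le t$. Its integral outside that disc is at most $Ne^{-t^2}$.

Consider the quadratic forms
$$F_j(\Delta)=\frac{4q^2}\pi Q_\Delta(\alpha_j)^2+\frac2N\|\Delta\|^2 .$$
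By (1), the integral of $Q_\Delta^2$ outside the sampling square is at most $\|\Delta\|^2/N$. Hence $\mathbb EF_j(\Delta)\ge\|\Delta\|_*^2$. Taking $R'=0$ in (9) gives $F_j\le2q^2(1+\ln N)\mathbb EF_j$. By (T4), except with probability $1/d$,
$$\|\Delta\|_*^2\le\frac2M\sum_jF_j(\Delta)\quad\text{for all Hermitian }\Delta .$$

Since $P$ competes in Step 3,
$$\sum_{i,j}Q_{\Delta_i}(\alpha_j)^2\le4\sum_{i,j}[\hat p_{ij}-Q_{P_i}(\alpha_j)]^2 .$$
The right side has mean at most $8M^2/N$. Also $\sum_i\|\Delta_i\|^2\le2d$. Markov's inequality now gives $\sum_i\|\Delta_i\|_*^2\le d^C/N$ with high probability.

By (4) and (9), $|\langle z|\Delta_i|w\rangle|\le e^{-cr}$ whenever $|z-w|\le R$. This constant does not depend on $c_1$. By the construction of the modes, we can choose $c_1$ so that
$$|\langle e_u|\Delta_i|\phi\rangle|\le\tau.\tag{10}$$
Here $e_u$ is any mode in a cell $a$. The vector $\phi$ is either a mode in an adjacent cell or a coherent state within $7\ell$ of the center of $a$.

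### B. Rank of the error

We show that, for each $i$, there is a unitary $U_i$ such that
$$X'_{\mathcal C,i}U_i-X_{\mathcal C,i}\ \text{ has numerical rank }O(n^3).\tag{11}$$

Condition on the core rows of $X$. By (10) and Lemma 3, $T(X')$ belongs to a list of at most $\tau^{-Cdn^2}$ cubes. This list is determined by the core rows.

For each listed cube, fix $X^\circ$ with $T(X^\circ)$ in the cube. For $a\in\mathcal I$, let $\Pi^\circ_{a,i}$ be a rank-$r$ projection whose range contains that of $X^\circ_{a+\mathcal B,i}$. Put
$$Y_{a,i}=(I-\Pi^\circ_{a,i})X_{a+\mathcal B,i}.$$
Let $k_a$ be the maximum over $i$ of the number of singular values of $Y_{a,i}$ above $\tau^{1/4}$.

If $T(X')$ lies in this cube, comparison of the Gram matrices gives
$$\|(I-\Pi^\circ_{a,i})X'_{a+\mathcal B,i}\|\le d^C\tau^{1/2}.\tag{12}$$
With (10), it follows that every test row $x_v$ in cell $a$ satisfies
$$\|Y_{a,i}\,x_{v,i}^\dagger\|\le d^C\tau^{1/2}\quad\text{for all }i.\tag{13}$$
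The event (13) involves only $X$ and the cube.

Reveal the test rows one at a time. Each is uniform on the unit sphere of the orthogonal complement of the earlier rows. Call a step *regular* if every unit vector supported in one column block has projection at least $d^{-5}$ on this complement. Regularity depends only on the past. It holds at every step under our assumption on the last $2r$ rows.

At a regular step, (13) confines $k_a$ complex coordinates of $x_v$ to a ball of radius $d^C\tau^{1/4}$. Their joint density is at most $d^{Ck_a}$ by (T1). So the conditional probability is at most $\tau^{k_a/3}$. The probability that all steps are regular and the cube passes all tests is at most $\tau^{s'\sum_ak_a/3}$. Since $s'\ge cr$ and $dn^2=rn^3$, a union bound shows that, with high probability, every listed cube that passes has
$$\sum_{a\in\mathcal I}k_a\le Cn^3 .$$

Take the cube containing $T(X')$. Fix $i$ and omit it from the notation. Let $\Pi_a$ project on the range of $X_{a+\mathcal B}$. By (T1), $(I-\Pi_a^\circ)\Pi_a$ has numerical rank at most $k_a$. The two projections have equal rank, so $(I-\Pi_a)\Pi_a^\circ$ has the same singular values. With (12), this gives
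$$X'_{a+\mathcal B}\approx X_{a+\mathcal B}G_a+B_a,\qquad \|G_a\|\le d^C,\quad \mathrm{rank}\,B_a\le k_a .$$

Subtract these relations on the overlap for two neighboring centers, and use (T1). Up to an exponentially small error, the rows of $G_a-G_{a'}$ lie in the sum of the row spaces of all the matrices $B_a$. That space has dimension $O(n^3)$. Since $\mathcal I$ is connected, $X'_{\mathcal C}-X_{\mathcal C}G$ has numerical rank $O(n^3)$ for $G=G_0$.

By (10), $X_{a+\mathcal B}(GG^\dagger-I)X_a^\dagger$ therefore has numerical rank $O(n^3)$. Cancel the left factor, place the results for $a\in\mathcal B$ side by side, and cancel $X_{\mathcal B}^\dagger$. Thus $GG^\dagger-I$ has numerical rank $O(n^3)$. Write $G=(GG^\dagger)^{1/2}U^\dagger$ with $U$ unitary. Then
$$GU-I=(GG^\dagger-I)\big((GG^\dagger)^{1/2}+I\big)^{-1},$$
which proves (11).

### C. Error in the interior cells

We now remove the low-rank error in (11). Put $\eta=e^{-\ln^2d}$. For a fixed outcome $i$ and an $r\times k$ isometry $O$, let $\delta_a(O)$ be the number of singular values of $X_{a,i}O$ that are at most $\eta$.

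**Lemma 4.** With high probability, for every $i$, every $1\le k\le n^{7/2}$ and every $r\times k$ isometry $O$,
$$\sum_{a\in\mathcal C}\delta_a(O)\le(K+1)k.$$

*Proof.* Take an $\eta$-net of isometries of size at most $(d/\eta)^{2rk}$, and raise the threshold to $2\eta$. For fixed $O$, write $X_iO=G(G^\dagger G)^{-1/2}$ with $G$ a $d\times k$ Gaussian matrix. The event $\|G\|>d^2$ has probability at most $e^{-cd^4}$, which is negligible even after a union bound over the net.

Otherwise, if $X_{a,i}O$ has $\delta$ singular values at most $2\eta$, then $\|G_aV\|_{op}\le3d^2\eta$ for some $V$ in a fixed $\eta$-net of $k\times\delta$ isometries. This last event has probability at most
$$(d/\eta)^{2k\delta}(3d^2\eta)^{2s\delta}=\eta^{(2-o(1))s\delta},$$
since $k=o(s)$. These events are independent for different cells.

A given profile with $\sum_a\delta_a>(K+1)k$ thus has probability at most $\eta^{2rk(1+1/K-o(1))}$. The net has size $\eta^{-2rk(1+o(1))}$, and there are at most $e^{Cn\ln d}$ choices of $i$, $k$ and the profile. A union bound completes the proof. ∎

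**Lemma 5.** Let $f$ be a nondecreasing submodular function on subsets of $\mathcal D=\mathcal D_\rho$, and let $\partial=\mathcal D_\rho\setminus\mathcal D_{\rho-2L}$. Then
$$\sum_{a\in\mathcal D_{\rho-L}}\big[f(a+\mathcal B)-f(\{a\})\big]\ge(|\mathcal B|-1)\big[f(\mathcal D)-f(\partial)\big].$$

*Proof.* Write $f(a\mid\mathcal S)=f(\mathcal S\cup\{a\})-f(\mathcal S)$. List $\mathcal B$ as $w_0=0,w_1,\dots$ in order of nondecreasing modulus. The left side equals
$$\sum_{j\ge1}\ \sum_{a\in\mathcal D_{\rho-L}}f\big(a+w_j\mid a+\{w_0,\dots,w_{j-1}\}\big).$$

Fix $j\ge1$ and order $\mathcal D\setminus\partial$ by increasing inner product with $w_j$. Every cell of this set has the form $a+w_j$ with $a\in\mathcal D_{\rho-L}$. For $l<j$ we have $\langle w_l,w_j\rangle<|w_j|^2$. So its conditioning set contains only cells of $\partial$ and earlier cells.

Enlarge each conditioning set to all such cells, and discard the other terms. By submodularity and monotonicity, this does not increase the inner sum. The result telescopes to $f(\mathcal D)-f(\partial)$. ∎

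Fix an outcome and again omit its index. We prove the following contraction.

**Claim.** Let $\rho_1/2\le\rho\le\rho_1$. Suppose that, for some unitary $U$, the matrix $X'U-X$ has numerical rank at most $k\le n^{7/2}$ on $\mathcal D_\rho$. Then, for another unitary $U'$, the matrix $X'U'-X$ has numerical rank at most $Ckn^{-1/3}$ on $\mathcal D_{\rho-n^{1/3}}$.

*Proof.* We may assume $k\ge1$. Choose an $r\times k$ isometry $O$ with $(X'U-X)(I-OO^\dagger)\approx0$ on $\mathcal D_\rho$. Put $Z=XO$ and $Z'=X'UO$. By (10),
$$Z'_aZ_{a'}'^\dagger\approx Z_aZ_{a'}^\dagger\quad\text{for adjacent }a,a'\in\mathcal D_\rho.\tag{14}$$

*Alignment on a ring.* By (T2), for each cell $a$ there is a unitary $V_a$ with $Z'V_a\approx Z$ on $a$ and its neighbors in $\mathcal D_\rho$. For neighbors $a,a'$ this gives $Z_a(V_a-V_{a'})^\dagger\approx0$. Hence the columns of $(V_a-V_{a'})^\dagger$ lie, up to an exponentially small error, in the span of the $\delta_a(O)$ small right singular vectors of $Z_a$.

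There are at least $cn^{1/3}$ disjoint rings of width $2L$ between radii $\rho-n^{1/3}$ and $\rho$. By Lemma 4, one of them, $\partial$, satisfies $\sum_{a\in\partial}\delta_a(O)\le Ckn^{-1/3}$. Let $\mathcal D$ be the disc consisting of $\partial$ and the cells it encloses. Fix $a_0\in\partial$, and put
$$V=V_{a_0},\qquad E=Z'V-Z .$$
The ring is connected, and $E_a\approx Z'_a(V-V_a)$. So $E_\partial$ has numerical rank at most $Ckn^{-1/3}$.

Choose $\sigma=e^{-c'r}$ larger than $d$ times all approximation errors so far. Define
$$\Sigma_{\mathcal S}=\sigma^{-2}E_{\mathcal S}^\dagger E_{\mathcal S},\qquad f(\mathcal S)=\ln\det(I+\Sigma_{\mathcal S}).$$
The matrices $\Sigma_{\mathcal S}$ are positive semidefinite and additive over cells, so $f$ is nondecreasing and submodular. Since $\|E\|_{op}\le2$,
$$f(\partial)\le Ckrn^{-1/3}.\tag{15}$$

*The ring controls the disc.* Suppose $a+\mathcal B\subset\mathcal D$. By (14),
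$$Z_aE_{a+\mathcal B}^\dagger\approx-E_a(Z'V)_{a+\mathcal B}^\dagger .$$
The last factor is a contraction. Each singular value of the left side thus exceeds the corresponding singular value of $E_a$ by at most $\sigma$. Hence
$$\ln\det(I+Z_a\Sigma_{a+\mathcal B}Z_a^\dagger)\le f(\{a\})+k\ln3 .$$

Put $g_a(\Sigma)=\ln\det(I+\Sigma)-\ln\det(I+Z_a\Sigma Z_a^\dagger)$. When $A=Z_a^\dagger Z_a$ is invertible, the gradient of $g_a$ is $(I+\Sigma)^{-1}-(A^{-1}+\Sigma)^{-1}$. This is positive semidefinite because $A\le I$. By continuity, $g_a$ is nondecreasing for singular $A$ as well. Therefore
$$f(a+\mathcal B)-f(\{a\})\le g_a(\Sigma_{\mathcal D})+k\ln3.\tag{16}$$

Let $\Sigma_{\mathcal D}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ and orthonormal eigenvectors $o_1,\dots,o_k$. For each cell $a$, examine $Z_ao_1,Z_ao_2,\dots$ in order. Keep a vector if its distance from the span of those already kept exceeds $\eta/k$, and discard it otherwise. Among the first $j$ vectors, at most $\delta_a(O[o_1,\dots,o_j])$ are discarded.

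Expand $\det(I+Z_a\Sigma_{\mathcal D}Z_a^\dagger)$ in Gram determinants, and retain the term of the kept indices with $\lambda_j\ge1$. This gives
$$g_a(\Sigma_{\mathcal D})\le\sum_{j\text{ discarded at }a}\ln(1+\lambda_j)+Ck\ln^2d .$$
By Lemma 4, the total number of discards among the first $j$ indices, over all cells, is at most $(K+1)j$. Summation by parts yields
$$\sum_ag_a(\Sigma_{\mathcal D})\le(K+1)f(\mathcal D)+Cnk\ln^2d .$$

Combine this with (16) and Lemma 5, using $|\mathcal B|-1\ge K+2$. We obtain
$$f(\mathcal D)\le(K+2)f(\partial)+Cnk\ln^2d\le Ckrn^{-1/3},$$
by (15) and Assumption 1. Each singular value of $E_{\mathcal D}$ above $\sqrt\sigma$ contributes at least $c'r$ to $f(\mathcal D)$. So $E_{\mathcal D}$ has numerical rank at most $Ckn^{-1/3}$. The claim follows with $U'=U(OVO^\dagger+I-OO^\dagger)$. ∎

Start from (11) and apply the claim ten times. The rank bound becomes $Cn^{3-10/3}<1$. Absorb the resulting unitaries into the blocks $X'_i$, which does not change $\hat P$. Then, for all outcomes together,
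$$X'_{\mathcal D_*}\approx X_{\mathcal D_*}.\tag{17}$$

### D. Error in $\sum_i\|\hat P_i-P_i\|^2$

With high probability, every cell $a\in\mathcal C$ and every row $y=(y_1,\dots,y_n)$ satisfy
$$\|y\|\le d^C\Big(\|X_{\mathcal D_*}y^\dagger\|+\sum_i\|X_{a,i}y_i^\dagger\|\Big).\tag{18}$$

To see this, condition on $X_a$. The rows of the matrices $X_aS_i$ span a space $\mathcal V$ of dimension $ns$, which contains the rows of $X_a$. Let $\mathcal W$ be the orthogonal complement of the core rows in $\mathcal D_*\cup\{a\}$. It is a uniformly random subspace of the complement of the rows of $X_a$. By (5),
$$\dim\mathcal W\le d-|\mathcal D_*|s<(n-1)s .$$
By (T1), projection from $\mathcal W$ to $\mathcal V$ shrinks norms by at most $d^5$. The bracket in (18) controls both the component of $y$ orthogonal to $\mathcal W$ and its projection on $\mathcal V$. This proves (18).

Take $y=\langle\phi|(X'-X)$, with $\phi$ as in (10) for the cell $a$. Completeness says $XX^\dagger=X'X'^\dagger=I$, so
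$$\|X_{\mathcal D_*}y^\dagger\|\le\|(X'-X)_{\mathcal D_*}\| .$$
By (10), $\|X_{a,i}y_i^\dagger\|\le d\tau+\|(X'-X)_a\|$. Thus
$$\|\langle\phi|(X'-X)\|\le d^C\big(\tau+\|(X'-X)_{\mathcal D_*}\|+\|(X'-X)_a\|\big).\tag{19}$$

Every cell of $\mathcal C$ is within $O(n^{1/3})$ neighbor steps of $\mathcal D_*$. Apply (19) to the core modes along such a path. The total amplification is $e^{O(n^{1/3}\ln d)}=e^{o(r)}$, so (17) extends to $\mathcal C$.

Every $z$ with $|z|\le\sqrt d+\ell$ is within $7\ell$ of the center of a cell of $\mathcal C$. One more application of (19) gives $\langle z|(X'-X)\approx0$ for these $z$. The remaining $z$ are controlled by (1). Therefore
$$\sum_i\|\hat P_i-P_i\|^2\le4\|X'-X\|^2=4\int\|\langle z|(X'-X)\|^2d\mu(z)\le e^{-cr}.$$
This proves Theorem 1. ∎

## V. Optimality of the Coherent Probe Scheme

No choice of coherent probes improves the exponent in Theorem 1. The lower bound holds in a wider range than Assumption 1.

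**Theorem 2.** Let $n\to\infty$ and $r/\ln d\to\infty$, and fix $0<\gamma<1$.

1. Every protocol with $N\le e^{(1-\gamma)d/n}$ pulses has $\sum_i\|\hat P_i-P_i\|^2>d^{-10}$ with high probability.
2. Suppose outcomes $2,\dots,n$ are merged before they are recorded. Every protocol with $N\le e^{2(1-\gamma)d/n}$ pulses has $\|\hat P_1-P_1\|^2>d^{-10}$ with high probability.

### A. The number of observable coordinates

**Lemma 6.** Let $1\le b=o(d)$. There are at most $(1+o(1))bd$ real linear functionals with the following property. If they all vanish on a Hermitian $\Delta$ with $\|\Delta\|_{op}\le1$, then
$$|Q_\Delta(\alpha)|\le d^Ce^{-b/2}\ \ (|\alpha|\le\sqrt d),\qquad |Q_\Delta(\alpha)|\le d^Ce^{-b}\ \ (|\alpha|>\sqrt d).$$

*Proof.* For $|\alpha|\ge\sqrt d+\sqrt b$, use (1). Cover the remaining disc by grid squares of side $l=(bd)^{1/4}$, and enlarge each concentrically to side $l'=l+2\sqrt b$. Put $b'=b$ for squares inside $|\alpha|\le\sqrt d$, and $b'=2b$ for the others.

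Extend the Wigner function periodically from each enlarged square. For $\alpha$ in the original square, this changes the integral in (3) by at most $4de^{-2b}$. The Gaussian convolution multiplies the Fourier coefficient of index $k\in\mathbb Z^2$ by $\exp[-\pi^2|k|^2/(2l'^2)]$.

Take as functionals the coefficients with $\pi^2|k|^2\le b'l'^2$. Every coefficient has modulus at most $2d$, so the remaining ones contribute at most $d^Ce^{-b'/2}$. This gives the stated bounds.

By conjugate symmetry, each square uses $(1+o(1))b'l^2/\pi$ real functionals. There are at most $\pi d/l^2$ inner squares and $O(\sqrt d/l)$ others. The total is at most $(1+o(1))bd$. ∎

### B. Error when too few coordinates are known

Let $n_0=n$ in part 1 and $n_0=1$ in part 2. The tuple $(P_i)_{i\le n_0}$ ranges over a manifold of dimension $d^2-nr^2$ or $2r(d-r)$, respectively. Let $f(X)\in\mathbb R^{n_0d^2}$ be its coordinates in an orthonormal basis.

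**Lemma 7.** Let $\Psi(X)$ consist of real linear functionals of $f(X)$, at least $k\ge1$ fewer in number than this dimension. For every measurable $h$ and every $\epsilon>0$,
$$\Pr\big[\|f-h(\Psi)\|\le\epsilon\big]\le C\epsilon\,n_0d^6/k .$$

*Proof.* We can approximate $h$ in probability by smooth functions, at the cost of doubling $\epsilon$. So assume $h$ is smooth.

Let $Z_l$ range over the $d^2$ matrices $\mathrm i|u\rangle\langle u|$, $|u\rangle\langle v|-|v\rangle\langle u|$ and $\mathrm i(|u\rangle\langle v|+|v\rangle\langle u|)$, with $u<v$. Let $\partial_l$ be the derivative along the circle $Xe^{tZ_l}$. Put $F=(\partial_lf_j)$, let $\Pi$ project on the kernel of the matrix $(\partial_l\Psi_j)$, and set $w=F\Pi$.

The derivative of $P_i$ in the direction $H$ is $X[H,S_i]X^\dagger$. It follows that all nonzero singular values of $F$ lie in $[1,2]$. The range of $\Pi$ contains at least $k$ dimensions orthogonal to $\ker F$. Hence $|w_{jl}|\le2$ and $\mathrm{Tr}(F\Pi F^T)\ge k$.

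Along each circle, the entries of $F$ and $(\partial_l\Psi_j)$ are trigonometric polynomials of degree at most two. By Cramer's rule, $w_{jl}$ agrees outside a finite set with a ratio of trigonometric polynomials of degree $O(d^2)$. This ratio is bounded, so it extends smoothly. It is either constant or has $O(d^2)$ critical points. Its total variation is therefore $O(d^2)$, and Haar invariance gives $\mathbb E|\partial_lw_{jl}|\le Cd^2$.

Let $e=f-h(\Psi)$. Choose a smooth nondecreasing $\psi$ with $|\psi|\le2\epsilon$ and $\psi'\ge1$ on $[-\epsilon,\epsilon]$. Since $\Pi$ annihilates the gradients of $\Psi$, integration by parts on the circles gives
$$k\Pr[\|e\|\le\epsilon]\le\mathbb E\sum_j\psi'(e_j)(F\Pi F^T)_{jj}=\mathbb E\sum_{j,l}w_{jl}\,\partial_l\psi(e_j)=-\mathbb E\sum_{j,l}\psi(e_j)\,\partial_lw_{jl}.$$
The last sum has $n_0d^4$ terms, each with expectation at most $C\epsilon d^2$ in modulus. ∎

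### C. Proof of Theorem 2

Take $b=(1-\gamma/2)r$ in part 1 and $b=2(1-\gamma/2)r$ in part 2. Let $\Psi$ apply the functionals of Lemma 6 to each $P_i$ with $i\le n_0$. Lemma 7 then holds with $k\ge cn_0rd$. With $\epsilon=d^{-5}$, any estimator based on $\Psi$ reaches squared error $d^{-10}$ with probability $O(1/r)$. The same holds for randomized estimators, by conditioning on their randomness.

Draw $P'$ from the conditional law of $P$ given $\Psi$, conditionally independently of $P$. Running the protocol on $P'$ gives a randomized estimator based on $\Psi$. It remains to compare the data from $P$ and $P'$.

With high probability, $Q_{P_i}(\alpha)\ge d^{-3}$ for all $i$ and all $|\alpha|\le\sqrt d$. Indeed, $\||\alpha\rangle_d\|\ge c$ on this disc, so the density bound in (T1) gives $\Pr[Q_{P_i}(\alpha)<d^{-2}]\le(C/d)^r$ for each fixed $\alpha$. These functions are $d^C$-Lipschitz on the disc, so a net of polynomial size suffices.

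Fix such a $P$ and any amplitude, and let $p,p'$ be the two laws of the recorded outcome. Their no-signal probabilities agree. By Lemma 6,
$$\sum_j\Big(\sqrt{p_j}-\sqrt{p_j'}\Big)^2\le d^Ce^{-b}.$$
Inside the disc we have bounded each term by $(p_j-p_j')^2/p_j$, and outside it by $|p_j-p'_j|$.

This bound is uniform in the amplitude. By induction over the pulses, the Hellinger affinity of the two adaptive transcripts is at least $(1-d^Ce^{-b})^N$. This tends to one, so their total variation distance tends to zero. ∎

**Corollary 1.** Under Assumption 1, for every fixed $A\ge10$,
$$\ln N^*(d^{-A})=(1+o(1))\,d/n .$$

*Proof.* Combine Theorems 1 and 2, and let $\gamma\to0$. ∎

**Remark 1.** The linear regression bound of [1] is $(n-1)M\,\mathrm{Tr}[(X_0^TX_0)^{-1}]/(4N)$, where $X_0$ is the design matrix of the $M$ probes. For coherent probes it is far from this threshold. The operator
$$\Delta=\sum_{k<d}\binom{d-1}k(-2)^k|k\rangle\langle k|$$
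has $\|\Delta\|^2\ge9^{d-1}/d$. Its response is the Laguerre function $e^{-|\alpha|^2}L_{d-1}(2|\alpha|^2)$, which is bounded by one in modulus. Hence $M\,\mathrm{Tr}[(X_0^TX_0)^{-1}]\ge9^{d-1}/d$ for every coherent design.

## VI. Conclusion

For Haar-random projective detectors with equal ranks and $\ln d\le n\le d^{1/5}$, tomography with laser light has a sharp threshold at $\ln N=(1+o(1))d/n$, for squared error $d^{-A}$ with fixed $A\ge10$. Uniform sampling from a square attains the optimal exponent, and adaptivity cannot lower it. Estimating an element from its own counts at least doubles the exponent.

Three questions remain open. Our lower bound excludes inverse-polynomial error, and we have not shown that constant relative error has the same threshold. The upper bound is proved only in the stated range of $n$. Finally, we do not know whether an efficient estimator can attain the exponent $d/n$.
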